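# Minimax Kullback–Leibler risk under bounded Fisher information: sparse bins and the failure of Pinsker's constant

Claude

*Autonomous unpublished manuscript*

**Summary.** We find the asymptotic minimax Kullback–Leibler risk, including its constant, for estimating a univariate density whose Fisher information is at most $I$. The density need not be bounded away from zero. On $[0,1]$ the risk is of size $n^{-2/3}$, and its constant is the one given by Pinsker's Gaussian theory if and only if $I$ does not exceed a finite critical value. For larger $I$ the constant is strictly larger. The excess comes from regions where a bin of optimal width has bounded expected count. On the real line, under an additional bound on the absolute moment of order $s>0$, such regions also determine the rate. For nondegenerate classes it is $n^{-2s/(3s+2)}$, and again we obtain the constant. The constants involve the value of one Poisson estimation problem, which we bound but do not evaluate in closed form.

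## 1. Introduction

Kullback–Leibler loss is sensitive to regions where a density is small. Hall [10] gave a precise account of this for histograms. If $f$ is smooth and bounded away from zero on $[0,1]$, the loss of a histogram with $m$ bins is approximately
$$\mathcal I(f)/(24m^2)+m/(2n),$$
where $\mathcal I(f)=\int (f')^2/f$ is Fisher information. If $f$ vanishes rapidly at an endpoint, or has a polynomial tail, then some bins have Poisson rather than Gaussian counts. Hall showed that these sparse bins can govern the loss, and can defeat cross-validation and Akaike's information criterion (*AIC*).

That analysis leaves a basic question open. Is the influence of sparse bins a defect of particular procedures, or is it inherent in the loss? We answer it by computing the least risk that any estimator can guarantee when the quantity controlling the bias, $\mathcal I(f)$, is bounded. The influence is inherent. It appears even on a compact interval, where it leaves the rate unchanged.

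**(i) Bounded distributions**

Put $P\equiv\{3/(32\pi^2)\}^{1/3}$. For densities on $[0,1]$ with $\mathcal I(f)\le I$, Gaussian approximation predicts minimax risk $PI^{1/3}n^{-2/3}$. We prove that the risk is in fact asymptotic to
$$P\max\big[I^{1/3},\ \theta^{2/3}I^{1/3}-\{\pi(\theta-1)\}^{2/3}\big]\,n^{-2/3},$$
where $\theta$ is a universal constant, and that $\theta>1$. Thus the prediction is correct for small $I$ and false for large $I$. It is restored for every $I$ by a constraint $f\ge b_n$ with $b_n\le\frac12$ and $n^{2/3}b_n\to\infty$. A constraint with $n^{2/3}b_n\to0$ has no asymptotic effect.

**(ii) Unbounded distributions**

Consider densities on the line with $\mathcal I(f)\le I$ and $\int|x|^sf\le M$, where $I^{s/2}M$ exceeds its least possible value. We show that the minimax risk is asymptotic to a constant multiple of $n^{-2s/(3s+2)}$, and we identify the constant. The associated bin width has the same exponent as the one selected in [10], for tail index $s+1>2.49\ldots$, by *AIC* with a penalty counting nonempty bins.

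Exact minimax constants originate with Pinsker [16] for white noise, and with Efromovich and Pinsker [5] for densities under squared error. Xu and Liang [20] obtained a Kullback–Leibler constant in Gaussian regression. The equivalence between density estimation and white noise (Nussbaum [14]) requires a lower bound on $f$. Ray and Schmidt-Hieber [17] showed that it fails for small densities, but nonequivalence does not by itself change a minimax constant. Indeed, on a fixed finite alphabet the minimax Kullback–Leibler risk keeps its Gaussian value however small the cell probabilities may be (Braess and Sauer [3]).

Sparse discrete problems are treated in [13, 15, 22], Kullback–Leibler rates in [2, 9, 21], and the effect of tails on $L^p$ rates in [7]. Saumard and Navarro [18] give sharp Kullback–Leibler oracle inequalities for histograms when $f$ is bounded away from zero. We know of no earlier exact Kullback–Leibler constant for a smoothness class of univariate densities that are allowed to vanish.

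Two devices in our proofs have precedents. Describing a constant through a penalized Bayes problem follows Donoho and Johnstone [4]. Revealing a little side information in order to decouple a problem is related to an argument of Montanari [12].

Section 2 defines $\theta$ and treats bounded distributions. Section 3 treats unbounded distributions. Proofs are given in Sect. 4.

## 2. Bounded distributions

### 2.1. Introduction

Write $KL(f,g)\equiv\int f\log(f/g)$. To allow for zeros of $f$, define $\mathcal I(f)\equiv4\int\{(f^{1/2})'\}^2$, taken to be infinite unless $f^{1/2}$ is absolutely continuous. For a class $\mathcal F$ of densities let
$$R_n(\mathcal F)\equiv\inf_{\hat f}\sup_{f\in\mathcal F}E_f\,KL(f,\hat f),$$
the infimum being over all density estimators based on a random $n$-sample. Let $\mathcal F(I,b)$ be the class of densities on $[0,1]$ with $\mathcal I(f)\le I$ and $f\ge b$. No boundary conditions are imposed.

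### 2.2. A Poisson problem

Let $u\ge0$ be absolutely continuous on an interval, with $u'\in L^2$. We observe a Poisson process $N$ with intensity $u^2$. Put $\ell(x,y)\equiv x\log(x/y)-x+y$, and for an estimator $\hat\lambda$ of the intensity define
$$r(u,\hat\lambda)\equiv E\int\ell(u^2,\hat\lambda),\qquad \mathcal E(u)\equiv\frac1{2\pi^2}\int(u')^2,\qquad m(u)\equiv\int u^2 .$$
We call these the risk, energy and mass. For $\kappa\ge0$ let
$$V(T,\kappa)\equiv\inf_{\hat\lambda}\sup_u\{r(u,\hat\lambda)-\mathcal E(u)-\kappa\,m(u)\},\tag{2.1}$$
where $u$ ranges over all such functions on $[0,T]$.

**Theorem 2.1.** *For each $\kappa\ge0$ the limit $\rho(\kappa)\equiv\lim_{T\to\infty}V(T,\kappa)/T$ exists, and*
$$\rho(\kappa)T\le V(T,\kappa)\le\rho(\kappa)T+C_\kappa T^{1/2}\log T,\qquad T\ge2.\tag{2.2}$$
*The function $\rho$ is nonincreasing and right-continuous, and $0\le\rho(\kappa)\le2e^{-\kappa}$. The constant $\theta\equiv3\rho(0)$ satisfies $1<\theta\le6$.*

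The energy is normalized so that the Gaussian counterpart of $\rho(0)$ equals $\frac13$. The inequality $\theta>1$ therefore says that Poisson data are strictly harder.

The reason is as follows. The Fisher information for $u$ is the same in the two models, but the van Trees bound for a Gaussian prior is attained only with Gaussian noise. With Poisson noise there is a gap. Against this, Kullback–Leibler loss differs from its quadratic approximation by terms of both signs. We compute all these effects for Pinsker's prior centred at a high level $u=a$. Their sum is $(11/576)a^{-2}+o(a^{-2})$ per unit length, which is positive.

### 2.3. Minimax risk

**Theorem 2.2.** *Let $I>0$ and $0\le b_n\le\frac12$.*

(a) *If $n^{2/3}b_n\to0$, in particular if $b_n=0$, then*
$$n^{2/3}R_n\{\mathcal F(I,b_n)\}\to P\max\big[I^{1/3},\ \theta^{2/3}I^{1/3}-\{\pi(\theta-1)\}^{2/3}\big].\tag{2.3}$$

(b) *If $n^{2/3}b_n\to\infty$, then $n^{2/3}R_n\{\mathcal F(I,b_n)\}\to PI^{1/3}$.*

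Hence Pinsker's constant is correct for the unrestricted class if and only if
$$I\le I_c\equiv\pi^2(\theta-1)^2/(\theta^{2/3}-1)^3.$$

The asymptotically least favourable densities constructed in the proof change abruptly at $I_c$. Below $I_c$ they are small perturbations of the uniform density. Above $I_c$ they put almost all their mass in a bump
$$(2/\varepsilon)\cos^2(\pi x/2\varepsilon),\quad 0\le x\le\varepsilon,\qquad\text{where }\varepsilon=[\pi^2\theta/\{(\theta-1)I\}]^{1/3}.$$
On $[\varepsilon,1]$ they are of order $n^{-2/3}$, so that bins of width $n^{-1/3}$ are sparse. The bump uses $\pi^2/\varepsilon^2$ of the available Fisher information. This expense is worthwhile only when $I$ is large.

We do not know the numerical value of $\theta$. The estimators attaining (2.3) are obtained from the minimax theorem and may depend on $I$.

## 3. Unbounded distributions

For $s>0$ let $\mathcal G(s,I,M)$ be the class of densities on $(-\infty,\infty)$ with $\mathcal I(f)\le I$ and $\int|x|^sf\le M$. Define
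$$c(s)\equiv\inf_f\ \mathcal I(f)^{s/2}\int|x|^sf,\qquad \Lambda\equiv\int_{-\infty}^\infty\rho(|y|^s)\,dy .$$
The constant $c(s)$ is positive because $\sup f\le\frac12\mathcal I(f)^{1/2}$. The class is empty if $I^{s/2}M<c(s)$. By Theorem 2.1, $0<\Lambda<\infty$.

**Theorem 3.1.** *Assume $I^{s/2}M>c(s)$, and put $q\equiv\{c(s)/(I^{s/2}M)\}^{2/(s+2)}$. Then*
$$n^{2s/(3s+2)}R_n\{\mathcal G(s,I,M)\}\to(3s+2)\left\{\Big(\frac{\Lambda^2I}{32\pi^2s^3}\Big)^{s}\Big(\frac M2\Big)^2(1-q)^{s+2}\right\}^{1/(3s+2)}.\tag{3.1}$$

For example, $c(2)=1$ by the Cramér–Rao inequality. With a second moment the minimax risk is therefore asymptotic to
$$2^{3/4}\big[\Lambda\{(IM)^{1/2}-1\}/(\pi n)\big]^{1/2}.$$

In the least favourable configuration a proportion $q$ of each constraint is spent on the body of the density, which contributes negligibly to the risk. The rest is spent at distances of order $n^{2/(3s+2)}$, on features of width $h\asymp n^{-s/(3s+2)}$ whose expected counts are bounded.

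With $\alpha=s+1$ this width is $n^{-(\alpha-1)/(3\alpha-1)}$. That is the order chosen by *AIC* in [10] for tails $|x|^{-\alpha}$, when nonempty bins are counted and $\alpha>2.49\ldots$ Such tails lie just at the boundary of our moment condition. Hall observed that this width is much larger than the one which minimizes $L^2$ loss. Theorem 3.1 shows that its square is the minimax rate for Kullback–Leibler loss.

## 4. Proofs

### 4.1. Preliminaries

The letter $C$ denotes constants that may change from line to line. For a prior $\Pi$ on $u$, let $B(\Pi)$ be the Bayes risk. It is attained by the posterior mean of $u^2$, and is additive over intervals carrying independent pieces of $u$.

*Stretching.* If $u$ is defined on $[0,hT]$, then $\tilde u(y)=h^{1/2}u(hy)$ gives an equivalent estimation problem on $[0,T]$, with $m(\tilde u)=m(u)$ and $\mathcal E(\tilde u)=h^2\mathcal E(u)$. We call $u$ the $h$-stretch of $\tilde u$. Consequently, on an interval of length $hT$ and for any $\eta>0$, some estimator satisfies
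$$r(u,\hat\lambda)\le V(T,\kappa)+\eta+h^2\mathcal E(u)+\kappa m(u)\quad\text{for all }u.\tag{4.1}$$

*Histograms.* On an interval of length $d$, the logarithmic Sobolev inequality ([19], applied after reflection) states that
$$\int u^2\log\{d\,u^2/m(u)\}\le4d^2\mathcal E(u).$$
If $\nu$ is Poisson with mean $m$, then $E\{m/(\nu+1)\}\le1$ and $\nu+e^{-\kappa}\ge e^{-\kappa}(\nu+1)$. Jensen's inequality gives $E\ell(m,\nu+e^{-\kappa})\le e^{-\kappa}+\kappa m$. Now divide an interval of length $T$ into $\lceil2T/h\rceil$ equal bins and add $e^{-\kappa}$ to each count. The resulting histogram satisfies
$$r(u,\hat\lambda)\le(2T/h+1)e^{-\kappa}+h^2\mathcal E(u)+\kappa m(u).\tag{4.2}$$

*Minimax theorem.* On a bounded interval, for any family of functions $u$ and any finite penalty $\operatorname{pen}(u)$,
$$\inf_{\hat\lambda}\sup_u\{r(u,\hat\lambda)-\operatorname{pen}(u)\}=\sup_\Pi\{B(\Pi)-E_\Pi\operatorname{pen}(u)\},\tag{4.3}$$
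the supremum being over finitely supported priors. This is the usual minimax theorem [11, Chap. 2], with $(N,x)$ as the observation and $[0,\infty]$ as the action space. The model is dominated, the action space is compact, and the loss is nonnegative and lower semicontinuous. Convexity of $\ell$ in its second argument makes randomization unnecessary.

Write $H$ for entropy and $\operatorname{MI}$ for mutual information.

**Lemma 4.1.** *Let $u$ have a finitely supported prior $\Pi$ on a bounded interval. Let $0<t<1$ and $w=t^{1/2}u$, and let $N'$ be Poisson with intensity $w^2$. Let $S$ be conditionally independent of $N'$ given $u$, and let $B(w\mid S)$ be the Bayes risk for estimating $w^2$ from $(N',S)$. Then*
$$B(\Pi)\le t^{-1}B(w\mid S)+(1-t)^{-1}\operatorname{MI}(S;u\mid N').\tag{4.4}$$
*Moreover, if $y$ is an endpoint of a subinterval $J$ of length at least $1$, then*
$$H(\lfloor w(y)\rfloor\mid N')\le C\log\{2+E\,\mathcal E(w|_J)\}.\tag{4.5}$$

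*Proof.* Let $N_\tau$, $t\le\tau\le1$, be nested Poisson processes with intensities $\tau u^2$, conditionally independent of $S$ given $u$. Let $B_\tau$ and $B_\tau^S$ be the Bayes risks for $u^2$ based on $N_\tau$ and on $(N_\tau,S)$. Both are nonincreasing in $\tau$.

The information identity for the Poisson channel [1, 8] states that $(d/d\tau)\operatorname{MI}(u;N_\tau)=B_\tau$. It also applies conditionally on $S$. Since $\operatorname{MI}(u;N_\tau)-\operatorname{MI}(u;N_\tau\mid S)=\operatorname{MI}(S;N_\tau)$, we obtain
$$(1-t)(B_1-B_t^S)\le\int_t^1(B_\tau-B_\tau^S)\,d\tau=\operatorname{MI}(S;N_1\mid N_t)\le\operatorname{MI}(S;u\mid N_t).$$
Homogeneity of $\ell$ gives $B_t^S=t^{-1}B(w\mid S)$, which proves (4.4).

For (4.5), let $\nu$ be the count of $N'$ in the unit subinterval of $J$ adjoining $y$, and let $m$ be its mean given $w$. Then $|w(y)-m^{1/2}|^2\le\int_J(w')^2$ and $E(\nu^{1/2}-m^{1/2})^2\le1$. Thus $Z=\lfloor w(y)\rfloor-\lfloor\nu^{1/2}\rfloor$ satisfies $E|Z|\le C\{1+E\mathcal E(w|_J)\}^{1/2}$. An integer variable $Z$ has entropy at most $C\log(2+E|Z|)$. □

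Next we pass between fixed and Poisson sample sizes. Let $g_0=1$ on $[0,1]$, and let $g_0$ be proportional to $\exp(-|x|^s)$ on the line. Each of our classes has a uniform bound on $\sup f$, so $KL(f,g_0)$ is uniformly bounded over it.

**Lemma 4.2.** *Let $\mathcal F$ be $\mathcal F(I,b_n)$ or $\mathcal G(s,I,M)$, and let $0<\delta<1$.*

(a) *With $\nu=(1-\delta)n$ and some $c>0$,*
$$R_n(\mathcal F)\le\nu^{-1}\inf_{\hat\lambda}\sup_{f\in\mathcal F}r\{(\nu f)^{1/2},\hat\lambda\}+O(e^{-cn}).$$

(b) *Let $\nu=(1+\delta)n$, and let $\Pi_n$ be priors on $u$, with $f\equiv u^2/m(u)$. Suppose that $m(u)/\nu\to1$ and $KL(f,g_0)\le n^C$ uniformly on their supports, and that $\Pi_n(f\notin\mathcal F)=O(n^{-p})$ for every $p$. Then*
$$B(\Pi_n)\le\{1+o(1)\}\nu R_n(\mathcal F)+O(1).$$

*Proof.* For densities $f,g$ we have
$$\int\ell(mf,m'g)=m\,KL(f,g)+\ell(m,m').$$
For (a), draw an independent Poisson variable $k$ with mean $\nu$. If $k\le n$, apply the Poisson estimator to the first $k$ observations and normalize it. Otherwise use $g_0$.

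For (b), let $k$ be the number of Poisson points. If $k\ge n$, apply a nearly minimax $\hat f$ to $n$ of them, chosen at random, and estimate the intensity by $(k+1)\{(1-n^{-1})\hat f+n^{-1}g_0\}$. Otherwise use $(k+1)g_0$. Mixing with $g_0$ adds at most $2/n$ to the loss and bounds the loss by a power of $n$. The events $k<n$ and $f\notin\mathcal F$ therefore contribute $o(1)$. Finally, $E\ell(m,k+1)\le1$. □

Since $\delta$ is arbitrary, we may prove Theorems 2.2 and 3.1 in the Poisson model. We then write $n$ for $\nu$.

### 4.2. Proof of Theorem 2.1

*Step (i): existence of $\rho$.* Estimating separately on adjacent intervals shows that $V$ is subadditive in $T$. Taking $u=0$, and using (4.2) with $h=1$, gives
$$0\le V(T,\kappa)\le(2T+1)e^{-\kappa}.$$
Hence the limit $\rho(\kappa)$ exists, equals $\inf_TV(T,\kappa)/T$, and lies in $[0,2e^{-\kappa}]$. It is clearly nonincreasing.

*Step (ii): pinned priors.* Put $U(\Pi)\equiv B(\Pi)-E\mathcal E(u)-\kappa Em(u)$. Call a prior *pinned* if it is finitely supported on functions that vanish at both ends of their interval. Let $\rho^*(\kappa)\ge0$ be the supremum of $U(\Pi)$ per unit length over all pinned priors. Joining independent copies shows that $\rho^*\le\rho$. We prove that
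$$V(T,\kappa)\le\rho^*(\kappa)T+C_\kappa T^{1/2}\log T.\tag{4.6}$$

By (4.3), choose a finitely supported $\Pi$ with $U(\Pi)\ge V(T,\kappa)-1\ge-1$. Inequality (4.2), with $h=\frac12$ and zero mass penalty, gives $B(\Pi)\le4T+1+\frac14E\mathcal E(u)$. Therefore
$$E\mathcal E(u)+\kappa Em(u)\le CT.$$

Put $d=T^{-1/2}$, $t=1-d$ and $w=t^{1/2}u$. Let $z_0=\lfloor w(0)\rfloor+1$ and $z_1=\lfloor w(T)\rfloor+1$. Extend $w$ linearly to $[-d,T+d]$ so that its end values are $z_0$ and $z_1$. The two ramps add $O(T^{1/2})$ to the energy. Since $\sup w^2\le C\{m(w)+\mathcal E(w)\}$, they add at most $C_\kappa T^{1/2}$ to $\kappa Em(w)$.

Let $S$ consist of $(z_0,z_1)$ and the Poisson data on the ramps. Given $(z_0,z_1)$, compare the ramp data with processes of constant intensities $z_0^2$ and $z_1^2$. The divergence is at most $8d$, because $\ell(x^2,z^2)\le4(z-x)^2$ for $0\le x\le z$. Together with (4.5), this gives $\operatorname{MI}(S;u\mid N')\le C\log T$.

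Let $\Pi_z$ be the conditional law of the extended function given $z=(z_0,z_1)$. Join independent copies of $\Pi_z$, reflecting every second copy, and bring the two extreme ends down to zero linearly. The result is pinned. Letting the number of copies increase gives
$$U(\Pi_z)\le\rho^*(\kappa)(T+2d).$$
Also $B(w\mid S)\le EB(\Pi_z)$. Hence (4.4) yields
$$t\,U(\Pi)\le\rho^*(\kappa)(T+2d)+C_\kappa T^{1/2}\log T,$$
which implies (4.6).

Thus $\rho=\rho^*$ and (2.2) holds. As a supremum of continuous functions of $\kappa$, $\rho$ is lower semicontinuous. Being nonincreasing, it is right-continuous. It remains to prove that $\rho(0)>\frac13$.

*Step (iii.a): a prior at level $a$.* Let $a$ be a large integer, put $T=a^6$, and regard $[0,T]$ as a circle. For $0<|k|<T$ let $\phi_k(y)$ equal $(2/T)^{1/2}\cos(2\pi ky/T)$ when $k>0$, and $(2/T)^{1/2}\sin(2\pi ky/T)$ when $k<0$. Put
$$\tau_k\equiv\tfrac14(T/|k|-1),\qquad c_k\equiv(\tau_k^{-1}+4)^{-1}=\tfrac14(1-|k|/T).$$
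Let $g=\sum\zeta_k\phi_k$, where the $\zeta_k$ are independent $N(0,\tau_k)$.

Fix a smooth function $\psi$, constant on each side of a compact interval, with $\psi(x)=x$ on $[\frac12,\frac32]$, $\frac14\le\psi\le2$ and $0\le\psi'\le1$. Set $u=a\psi(1+g/a)$. Then
$$E\mathcal E(u)\le E\mathcal E(g)=T^{-2}\sum_{k=1}^{T-1}k(T-k)\le T/6.\tag{4.7}$$
Define $\Gamma(x-y)\equiv\sum c_k\phi_k(x)\phi_k(y)$, so that
$$\Gamma(x)=\frac14\left[\Big\{\frac{\sin\pi x}{T\sin(\pi x/T)}\Big\}^2-\frac1T\right],\qquad \sigma^2\equiv\Gamma(0)=\tfrac14(1-T^{-1}).$$
On $|x|\le T/2$, the functions $\Gamma$, $\Gamma'$ and $\Gamma''$ are bounded by $C\{(1+x^2)^{-1}+T^{-1}\}$.

For a function $F$ put $\|F\|=\sup|F|+\sup|F'|$. For a signed measure $\mu$ put $\|\mu\|=\sup|\mu(J)|$, over arcs $J$ of length at most $1$. Integration by parts on unit arcs gives
$$\|F\mu\|\le C\|F\|\|\mu\|,\qquad\|\Gamma*\mu\|\le C\|\mu\|,\tag{4.8}$$
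where $\Gamma*\mu$ is measured in the function norm. When a function is added to a measure, it is identified with a density.

Say that a random quantity is $O^*(a^{-j})$ if its norm, or its absolute value, has $L^p$ norm $O(a^{-j+\eta})$ for all $p<\infty$ and $\eta>0$. These bounds multiply, and they are preserved by conditional expectation.

Define the noise
$$\xi(dy)\equiv\{N(dy)-u^2dy\}/(2u).$$
Given $g$, it has independent increments and mean zero. Its second cumulant has density $\frac14$, and its $j$th cumulant has density $O(a^{2-j})$. Also $g(y)$ has variance $O(\log T)$, while $g'(y)$ and $g''(y)$ have bounded variance. Apply Doob's inequality to $\xi$ and Sobolev's inequality to $g$ on each unit arc. Taking high moments and summing over the $T$ arcs shows that $\xi$ and $g$ are $O^*(1)$.

In particular, $\sup|g|\le a/2$ except on an event of probability $O(a^{-p})$ for every $p$. All quantities below have moments bounded by powers of $a$. We may therefore put $u=a+g$ and $\psi'=1$, with errors that are $O^*(a^{-p})$ for every $p$. We omit these errors from the formulae.

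*Step (iii.b): the posterior.* The derivative in $\zeta_k$ of the joint log-density of $(\zeta,N)$ is
$$-\zeta_k/\tau_k+4\int\phi_k\,\psi'(1+g/a)\,d\xi .$$
Multiply by $-c_k\phi_k$, sum over $k$, and call the result $W$. Since $c_k/\tau_k=1-4c_k$,
$$W=g-4\Gamma*g-4\Gamma*\xi .$$
Integration by parts in $\zeta$, with $N$ fixed, shows that for any polynomial $F$, whose coefficients may depend on $N$,
$$E[W(x)F\{g(x)\}\mid N]=\sigma^2E[F'\{g(x)\}\mid N].\tag{4.9}$$
In particular $E(W\mid N)=0$. The identity $(1-4c_k)^2\tau_k+4c_k^2=c_k$ shows that $W$ has covariance function $\Gamma$.

Now introduce the observable quantities
$$Y(dy)\equiv\{N(dy)-a^2dy\}/(2a),\qquad\hat g\equiv4\Gamma*Y,\qquad R\equiv Y-\hat g .$$
With $Q\equiv g\xi+\frac12g^2$ we have $Y=\xi+g+Q/a$. Hence, by (4.8),
$$g=\hat g+W-4a^{-1}\Gamma*Q,\qquad R=\xi+W+O^*(a^{-1}).\tag{4.10}$$
Put $v\equiv g-E(g\mid N)$ and $\Delta\equiv v-W$. Then
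$$\Delta=-4a^{-1}\{\Gamma*Q-E(\Gamma*Q\mid N)\}=O^*(a^{-1}).$$
By (4.9), $E(Wv\mid N)=\sigma^2$. Thus both $E(W^2\mid N)$ and $E(v^2\mid N)$ equal $\sigma^2+O^*(a^{-1})$.

Substituting (4.10) in the definition of $Q$ gives
$$Q=\hat gR+\tfrac12\hat g^2+WR-\tfrac12W^2+O^*(a^{-1}).$$
The first two terms are functions of $N$. Define
$$Z\equiv\Gamma*\{WR-\tfrac12(W^2-\sigma^2)\}.$$
Since $R$ is a function of $N$ and $E(W\mid N)=0$, we have $E(Z\mid N)=O^*(a^{-1})$. Therefore
$$\Delta=-4a^{-1}Z+O^*(a^{-2}).\tag{4.11}$$

Evaluate all functions at a fixed point $x$; by stationarity its position is immaterial. From $EW^2=E(Wv)=\sigma^2$, together with (4.9) and (4.11), we obtain
$$\begin{aligned}
Ev^2&=\sigma^2+E\Delta^2=\sigma^2+16a^{-2}EZ^2+o(a^{-2}),\\
E(v^3\mid N)&=E(v^2\Delta\mid N)=-4a^{-1}E(W^2Z\mid N)+O^*(a^{-2}),\\
E(v^4\mid N)&=3\sigma^4+O^*(a^{-1}).
\end{aligned}\tag{4.12}$$

*Step (iii.c): two moments.* By (4.10),
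$$Z=\Gamma*(W\xi+\tfrac12W^2+\tfrac12\sigma^2)+O^*(a^{-1}).$$
Up to $o(1)$, therefore, $EZ^2$ and $E(W^2Z)$ are expectations of polynomials of degree four in $(g,\xi)$. Expand them in the cumulants of $\xi$ given $g$. Each term is an integral of a product of translates of $\Gamma$ which link every variable of integration to $x$. The quantities $\sup|\Gamma|$ and $\int|\Gamma|$ are bounded, so terms containing a cumulant of order three or four are $O^*(a^{-1})$.

We may thus replace $\xi$ by Gaussian white noise of intensity $\frac14$, independent of $g$. In that model $W$ and $\xi$ have cross-covariance $-\Gamma$. Hence $W$ and $R=\xi+W$ are independent, with covariances $\Gamma$ and $\frac14\delta-\Gamma$, where $\delta$ is the Dirac kernel. It follows that
$$EZ^2=\tfrac14\sigma^2\int\Gamma^2-\tfrac12\int(\Gamma*\Gamma)\Gamma^2+o(1),\qquad E(W^2Z)=-\int\Gamma^3+o(1).$$

By Parseval's identity these integrals are Riemann sums in the $c_k$. On $|\omega|\le1$, the convolution of $(1-|\omega|)_+$ with itself is $p(\omega)=\frac23-\omega^2+\frac12|\omega|^3$. Consequently
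$$\int\Gamma^2\to\frac1{24},\qquad\int\Gamma^3\to\frac1{64}\int_{-1}^1(1-|\omega|)p(\omega)\,d\omega=\frac1{64}\cdot\frac{11}{20},$$
$$\int(\Gamma*\Gamma)\Gamma^2\to\frac1{256}\int_{-1}^1(1-|\omega|)^2p(\omega)\,d\omega=\frac1{256}\cdot\frac{71}{180}.$$
Therefore
$$32\,EZ^2\to\frac{169}{2880},\qquad-\frac83E(W^2Z)\to\frac{66}{2880}.\tag{4.13}$$

*Step (iii.d): the Bayes risk.* Let $\hat u=E(u\mid N)=a+O^*(1)$, so that $u-\hat u=v$. The conditional Bayes loss at $x$ is
$$E\{\ell(u^2,\hat u^2)\mid N\}-\ell\{\hat u^2+E(v^2\mid N),\hat u^2\}.$$
The subtracted term is at most $\{E(v^2\mid N)\}^2/(2\hat u^2)$. Since $u$ and $\hat u$ lie in $[a/4,2a]$, Taylor expansion gives
$$\ell(u^2,\hat u^2)=2v^2+\frac{2v^3}{3\hat u}-\frac{v^4}{6\hat u^2}+O(|v|^5a^{-3}).$$
By (4.12) and (4.13), the Bayes risk per unit length is at least
$$2\sigma^2+a^{-2}\Big\{32EZ^2-\tfrac83E(W^2Z)-\sigma^4+o(1)\Big\}=\frac12+\frac{169+66-180+o(1)}{2880\,a^2}.$$
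Together with (4.7), this shows that
$$V(T,0)/T\ge\tfrac13+\{\tfrac{11}{576}+o(1)\}a^{-2}.$$
On the other hand, (2.2) gives $V(T,0)/T\le\rho(0)+O(a^{-3}\log a)$. Taking $a$ large proves that $\rho(0)>\frac13$. □

### 4.3. Proof of Theorem 2.2

Let $\Psi$ denote the maximum in (2.3) in case (a), and $I^{1/3}$ in case (b). We map $[0,1]$ to $[0,L]$, where $L\sim n^{1/3}$, and put $u(y)=\{nf(y/L)/L\}^{1/2}$. Then
$$m(u)=n,\qquad\mathcal E(u)=n\mathcal I(f)/(8\pi^2L^2).\tag{4.14}$$

*Step (i): upper bound.* Fix $0<\eta<\frac12$ and $T\ge2$. Put
$$K=\eta^{-2}(2T/\eta+1),\qquad G=1+\pi(2KT)^{1/2}.$$
Let $A$ be a large constant, chosen below in terms of $\eta$, $T$ and $I$. Take $k=\lceil n^{1/3}/T\rceil$ and $L=kT$, and divide $[0,L]$ into $k$ blocks of length $T$.

By (4.3) it suffices to bound $B(\Pi)$ for an arbitrary finitely supported prior on the class. Apply Lemma 4.1 with $t=1-\eta$. Let $\mathcal E_j$ be the energy of $w=t^{1/2}u$ on block $j$. Call the block

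- *rough* if $\mathcal E_j>K$;
- *low* if $\mathcal E_j\le K$ and $\min w\le A$ there;
- *high* otherwise.

Let $S$ record the types of all blocks and the values of $\lfloor w\rfloor$ at all their endpoints. By (4.5), (4.14) and Jensen's inequality,
$$\operatorname{MI}(S;u\mid N')\le H(S\mid N')\le Ck\log T.\tag{4.15}$$

Let $\varepsilon$ be the proportion of blocks that are not low, and put $\alpha=\varepsilon+\theta(1-\varepsilon)$. Put $\beta=I$ if $\varepsilon=1$, and $\beta=(I-\pi^2/\varepsilon^2)_+$ otherwise. Define
$$h=[4\pi^2\alpha/\{3(\beta+\eta)\}]^{1/3}.$$
This is a function of $S$, and lies in a compact subset of $(0,\infty)$ depending only on $\eta$ and $I$. We now construct an estimator which uses $S$.

On a rough block use (4.2), with $\eta$ in place of $h$ and with $\kappa=0$. The risk is at most $2\eta^2\mathcal E_j$.

On a low block use (4.1) and (2.2). The risk is at most
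$$\theta T/(3h)+h^2\mathcal E_j+C_\eta T^{1/2}\log T.$$

For high blocks, let $z$ and $p$ be the piecewise linear interpolants of $w$ and $\lfloor w\rfloor$ at the block endpoints. Then $p$ is determined by $S$. On a high block $p\ge A-1$, and $g=w-p$ satisfies
$$|g|\le G,\qquad\mathcal E(g)\le\mathcal E_j-\mathcal E_j(z)+T^{-1},$$
where $\mathcal E_j(z)$ is the energy of $z$ on the block. Let $\phi_i$, $i\ge0$, be the orthonormal cosine basis of the block, and $g_i$ the coefficients of $g$. The statistics
$$Y_i=\int\frac{\phi_i}{2p}\,(dN'-p^2dy)$$
have means $g_i+o(1)$ and variances $\frac14+o(1)$ as $A\to\infty$, uniformly over such blocks.

Put $\omega_i=\{1-hi/(2T)\}_+$. Let $\hat g$ be $\sum\omega_iY_i\phi_i$ truncated to $[-G,G]$, and estimate $w^2$ by $(p+\hat g)^2$. The pointwise loss is $\{2+o(1)\}(g-\hat g)^2$. Since $\mathcal E(g)=\sum i^2g_i^2/(2T^2)$, we may choose $A$ so that the risk is at most
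$$\sum_i\{2(1-\omega_i)^2g_i^2+\tfrac12\omega_i^2\}+\tfrac12\le h^2\mathcal E(g)+T/(3h)+1.$$

On rough blocks $\mathcal E_j\ge\mathcal E_j(z)$. Summing over all blocks therefore bounds the risk by
$$\frac{\alpha L}{3h}+h^2\Big\{\mathcal E(w)-\sum_{j\text{ not low}}\mathcal E_j(z)\Big\}+C\eta^2L+C_\eta LT^{-1/2}\log T.\tag{4.16}$$

We claim that for large $n$ the expression in braces is at most $(\beta+\eta)L/(8\pi^2)$. If $\varepsilon=1$ this follows from (4.14). Suppose $\varepsilon<1$. The function $z_+\equiv(z-A-G)_+$ vanishes on all low blocks. Each component of their complement has length at most $\varepsilon L$, and $z_+$ vanishes at one or both of its ends. Wirtinger's inequality gives
$$\int(z_+')^2\ge\{\pi/(2\varepsilon L)\}^2\int z_+^2 .$$
Furthermore,
$$\|z_+\|_2\ge\|w\|_2-T\|w'\|_2-(A+G)L^{1/2}=(tn)^{1/2}\{1-o(1)\},$$
which also shows that $\varepsilon>0$. Thus the sum in (4.16) is at least $\{1-o(1)\}\pi^2\varepsilon^{-2}\,tn/(8\pi^2L^2)$. That sum is at most $\mathcal E(w)$, which is at most $I\,tn/(8\pi^2L^2)$. Since $tn\le L^3$, the claim follows.

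With our choice of $h$, the first two terms of (4.16) total at most $LP\alpha^{2/3}(\beta+\eta)^{1/3}$. If $\varepsilon<1$ and $\beta>0$, then $\alpha+(\theta-1)\varepsilon=\theta$ and $\beta+\pi^2/\varepsilon^2=I$. Hölder's inequality gives
$$\alpha^{2/3}\beta^{1/3}+\{(\theta-1)\varepsilon\}^{2/3}(\pi^2/\varepsilon^2)^{1/3}\le\theta^{2/3}I^{1/3}.\tag{4.17}$$
The second term on the left equals $\{\pi(\theta-1)\}^{2/3}$. In case (b) there are no low blocks for large $n$, because $w^2\ge tnb_n/L\to\infty$. Hence $\alpha^{2/3}\beta^{1/3}\le\Psi$ in both cases.

Combine (4.4), (4.15) and (4.16). Let $n\to\infty$, then $T\to\infty$, then $\eta\to0$. The minimax Poisson risk is at most $\{P\Psi+o(1)\}n^{1/3}$, as required.

*Step (ii.a): building blocks for the lower bound.* Fix a small $\eta>0$. We use two priors on fixed intervals. For each, $e$ denotes mean energy per unit length, and $r$ denotes a lower bound for the Bayes risk per unit length.

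The first is a pinned prior with $r-e\ge\theta/3-\eta$. It exists by Step (ii) of the proof of Theorem 2.1.

The second is a perturbation of a high baseline. For an integer $T$ put
$$g(y)=\sum_{1\le i<2T}\zeta_i(2/T)^{1/2}\sin(\pi iy/T),\qquad\tau_i=\tfrac14(2T/i-1).$$
Take the $\zeta_i$ independent, with smooth, symmetric, compactly supported densities. Their variances can be made arbitrarily close to $\tau_i$, and their Fisher informations to $\tau_i^{-1}$.

Let $u=p+g$, where $p$ is deterministic and large. The Fisher information in $N$ for each $\zeta_i$ is $4$. By the van Trees inequality [6], any estimator of $\zeta_i$ has mean squared error at least $(4+\text{prior information})^{-1}$. Both $u$ and the square root of the posterior mean of $u^2$ stay within a fixed distance of $p$. The loss is therefore $2+o(1)$ times their squared difference as $\min p\to\infty$.

Now
$$2\sum_i(4+\tau_i^{-1})^{-1}=\tfrac12T-\tfrac14,\qquad\sum_i i^2\tau_i/(2T^2)\le T/6.$$
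By Bessel's inequality we can thus arrange that $r-e\ge\frac13-\eta$ for all sufficiently high baselines, where $e$ refers to $g$. We call this a Gaussian block.

Take $L=n^{1/3}$. Tile an interval of length $dL$ with independent $h$-stretches of either block. The Bayes risk is at least $\{1+o(1)\}dLr/h$, and the mean energy is asymptotic to $dLe/h^3$. Choose $h$ to make the latter $LF/(8\pi^2)$, for a prescribed $F>0$. If $r-e\ge\gamma>0$, then $r\ge3\cdot2^{-2/3}\gamma^{2/3}e^{1/3}$. The Bayes risk is consequently at least
$$\{1+o(1)\}LP(3\gamma d)^{2/3}F^{1/3}.\tag{4.18}$$

*Step (ii.b): lower bound.* First use the baseline $p\equiv L$, with Gaussian blocks on $[0,L]$ and $F=I-\eta$. Then $m(u)=n+O(L^2)$, and the associated density tends uniformly to $1$. The energy is a sum of independent bounded terms, whose number is of order $L$. By Hoeffding's inequality and (4.14), the density belongs to $\mathcal F(I,b_n)$ except with probability $O(e^{-cL})$. Lemma 4.2(b) and (4.18) give the lower bound $PI^{1/3}$ on letting $\eta\to0$. This completes case (b).

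In case (a), suppose the second term in the maximum is the larger. Put
$$\varepsilon=[\pi^2\theta/\{(\theta-1)I\}]^{1/3},\qquad\alpha=\varepsilon+\theta(1-\varepsilon),\qquad\beta=I-\pi^2/\varepsilon^2=I\alpha/\theta.$$
That second term equals $\alpha(I/\theta)^{1/3}$. Hence $\alpha>1$, $\varepsilon<1$, and $\Psi=\alpha^{2/3}\beta^{1/3}$.

Use the baseline $p(y)=L(2/\varepsilon)^{1/2}\cos\{\pi y/(2\varepsilon L)\}$ on $[0,\varepsilon L]$, and $p=0$ elsewhere. It has mass $n$ and energy $L\pi^2\varepsilon^{-2}/(8\pi^2)$. Add

- Gaussian blocks on $[0,(\varepsilon-\eta)L]$, with $F=(\beta-\eta)\varepsilon/\alpha$;
- pinned blocks on $[\varepsilon L,L]$, with $F=(\beta-\eta)\theta(1-\varepsilon)/\alpha$.

Finally, add the constant $(2n^{2/3}b_n)^{1/2}=o(1)$ to $u$. This leaves the energy unchanged and ensures that $f\ge b_n$ for large $n$. It lowers the Bayes risk of each pinned block by at most $o(1)$. Indeed, that risk is the integral of a nonnegative continuous function of finitely many likelihoods and intensities, so Fatou's lemma applies.

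Again $m(u)=n+O(L^2)$. Cross terms between $p'$ and the Gaussian blocks are bounded and have mean zero. Hoeffding's inequality therefore gives $\mathcal I(f)\le I$ except with probability $O(e^{-cL})$. As $\eta\to0$, the two contributions (4.18), divided by $L$, sum to $P\alpha^{2/3}\beta^{1/3}=P\Psi$. Lemma 4.2(b) completes the proof. □

### 4.4. Proof of Theorem 3.1

Put $(\gamma_1,\gamma_2,\gamma_3)=(2s,s,2)/(3s+2)$, $A_1=(1-q)I/(8\pi^2)$ and $A_2=(1-q)M$. Define
$$Q_n\equiv(\Lambda/\gamma_1)^{\gamma_1}(nA_1/\gamma_2)^{\gamma_2}(nA_2/\gamma_3)^{\gamma_3}.$$
Assertion (3.1) is that $nR_n\sim Q_n$.

*Step (i): upper bound.* Define $h$ and $D$ by
$$nh^2A_1=\gamma_2Q_n,\qquad nD^{-s}A_2=\gamma_3Q_n.$$
Then $\Lambda D/h=\gamma_1Q_n$, $h\to0$ and $D\to\infty$. Let $u=(nf)^{1/2}$.

On $|x|\le D^{1/2}$ use (4.2), with $\kappa=0$ and with $hD^{-1/4}$ in place of $h$. The risk there is $o(Q_n)$.

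Divide the rest of the line into blocks of length $hT$. On block $j$ use (4.1), with summable slacks and with $\kappa_j$ equal to the minimum of $|x/D|^s$ on the block. Since $V$ is nonincreasing in $\kappa$,
$$\sum_jV(T,\kappa_j)\le\frac D{hT}\int V(T,|y|^s)\,dy+2V(T,0).$$
By dominated convergence, $T^{-1}\int V(T,|y|^s)\,dy\to\Lambda$. For any $\eta>0$, a sufficiently large fixed $T$ therefore makes the sum at most $(\gamma_1+\eta)Q_n$ for large $n$.

Let $I'$ and $M'$ be the contributions of $|x|\le D^{1/2}$ to $\mathcal I(f)$ and to $\int|x|^sf$. The total risk is at most
$$Q_n\Big\{\gamma_1+\eta+\frac{\gamma_2(1-I'/I)+\gamma_3(1-M'/M)}{1-q}+o(1)\Big\}.\tag{4.19}$$

Let $\chi$ equal $1$ on $|x|\le\frac12D^{1/2}$ and decrease linearly to zero at $|x|=D^{1/2}$. Uniformly over the class, $\int\chi^2f\to1$. The density proportional to $\chi^2f$ thus has Fisher information at most $I'+o(1)$ and $s$th absolute moment at most $M'+o(1)$. Hence $(I')^{s/2}M'\ge c(s)-o(1)$. The weighted arithmetic–geometric mean inequality now gives
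$$\gamma_2I'/I+\gamma_3M'/M\ge(\gamma_2+\gamma_3)\{q-o(1)\}.$$
So (4.19) is at most $\{1+\eta+o(1)\}Q_n$. Apply Lemma 4.2(a).

*Step (ii): lower bound.* Fix a small $\eta>0$. Recall that $\rho=\rho^*$ and that $\rho$ is monotone. We can therefore choose finitely many nonoverlapping compact intervals $J_i$ not containing $0$, and a pinned prior for each, such that
$$\sum_i|J_i|(r_i-e_i-\kappa_im_i)\ge\Lambda-\eta>0.$$
Here $\kappa_i=\max_{J_i}|y|^s$, and $r_i,e_i,m_i$ are the Bayes risk, mean energy and mean mass per unit length. Put
$$r=\sum|J_i|r_i,\qquad e=\sum|J_i|e_i,\qquad\mu=\sum|J_i|\kappa_im_i.$$
Both $e$ and $\mu$ are positive, since a pinned function with zero energy or mass vanishes.

For new values of $h$ and $D$, tile each $DJ_i$ with independent $h$-stretches of its prior. Call the resulting function $u_1$, and put $k=D/h$. As $k\to\infty$, the Bayes risk is asymptotic to $kr$ and the mean energy to $ke/h^2$. The mean of $\int|x|^su_1^2$ is at most $\{1+o(1)\}kD^s\mu$. Choose $h$ and $D$ so that
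$$ke/h^2=(1-\eta)nA_1,\qquad kD^s\mu=(1-\eta)nA_2.$$
Then
$$k=(1-\eta)^{1-\gamma_1}(nA_1/e)^{\gamma_2}(nA_2/\mu)^{\gamma_3}.$$
Since
$$r\ge(\Lambda-\eta)+e+\mu\ge\{(\Lambda-\eta)/\gamma_1\}^{\gamma_1}(e/\gamma_2)^{\gamma_2}(\mu/\gamma_3)^{\gamma_3},$$
we have $kr\ge(1-\eta)(1-\eta/\Lambda)Q_n$.

By definition of $q$, $(qI)^{s/2}qM=c(s)$. Rescaling and cutting off a near-minimizer in the definition of $c(s)$ therefore yields a compactly supported density $f_0$ with
$$\mathcal I(f_0)<\{q+\eta(1-q)\}I,\qquad\int|x|^sf_0<\{q+\eta(1-q)\}M.$$
Take $u^2=nf_0+u_1^2$. For large $n$ the two supports are disjoint, because $D\to\infty$. Also $m(u_1)=O(k)=o(n)$.

The number of independent blocks is of order $k$, a positive power of $n$. By Hoeffding's inequality, $u^2/m(u)$ belongs to $\mathcal G(s,I,M)$ except with probability $O(e^{-ck})$. On the whole support of the prior its supremum and its $s$th absolute moment are bounded. Lemma 4.2(b) applies, and letting $\eta\to0$ completes the proof. □
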